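# A SHORT PROOF OF AN EXISTENCE THEOREM FOR GENERALIZED QUASI-VARIATIONAL-LIKE INEQUALITIES ON NON-COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Chowdhury's existence theorem for upper hemi-continuous $(\beta,g)$-pseudo-monotone type II operators using only the KKM lemma and the separation of convex sets. Its continuity, concavity, openness and coercivity assumptions are kept, but the domain need not be para-compact or bounded. One hypothesis of the original theorem is vacuous as printed, evidently through a misprint. We assume a special case of the corrected hypothesis and show that this assumption cannot be omitted.

*2020 Mathematics Subject Classification:* 47H04, 47H10, 49J40, 54C60.

*Keywords:* Generalized quasi-variational-like inequalities, pseudo-monotone type II operators, KKM lemma.

## 1. Introduction

Given set-valued mappings $L$, $J$ and functions $\beta$, $g$, the generalized quasi-variational-like inequality asks for $\hat b\in L(\hat b)$ and $\hat w\in J(\hat b)$ such that
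$$\operatorname{Re}\langle \hat w,\beta(\hat b,a)\rangle+g(\hat b,a)\le 0\qquad\text{for all } a\in L(\hat b).$$
Shih and Tan [12] studied the case $\beta(b,a)=b-a$, $g=0$ in 1985. Operators of pseudo-monotone type II were treated in [6] and [4], and in 2022 Chowdhury [3, Theorem 3.1] stated an existence theorem for the general problem on non-compact sets.

The proof in [3] builds an auxiliary function from a partition of unity indexed by the dual space. It then verifies, through a case analysis of upper limits, the hypotheses of the Chowdhury–Tan extension [5] of Ky Fan's minimax inequality.

We use no partition of unity and no minimax inequality. We cover the domain by finitely many closed sets, attach one inequality to each, and apply the classical KKM lemma. The idea of letting the constraint act on one region and the objective on another is familiar from abstract economies [1]. The passage from finite sets to a limit point follows Brézis, Nirenberg and Stampacchia [2].

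One correction to the statement in [3] has to be made. Its hypothesis (7) concerns a finite subset $B$ of the domain $A$ and asks for a point $\bar a\in A$, whereas the argument there requires $\bar a\in B$. As printed, the hypothesis holds automatically. Theorem 3.1 below contains the corrected theorem in full, and Example 3.2 shows that the hypothesis cannot be dropped. Remark 3.3 gives the exact comparison.

## 2. Preliminaries

Throughout, $\Psi$ is $\mathbb R$ or $\mathbb C$, $G$ is a Hausdorff locally convex space over $\Psi$, and $A\subset G$ is nonempty and convex. We write $2^X$ for the family of nonempty subsets of $X$ and $\mathcal F(X)$ for the family of nonempty finite subsets.

Let $H$ be a vector space over $\Psi$, and let $\langle\cdot,\cdot\rangle:H\times G\to\Psi$ be a bilinear functional which separates the points of $H$. We assume that $\operatorname{Re}\langle w,\cdot\rangle$ is continuous on $G$ for each $w\in H$, and we give $H$ the topology $\sigma\langle H,G\rangle$.

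For $J:A\to2^H$, $\beta:A\times A\to G$ and $g:A\times A\to\mathbb R$, put
$$\phi(a,b)=\inf_{u\in J(a)}\operatorname{Re}\langle u,\beta(b,a)\rangle+g(b,a)\qquad(a,b\in A).$$
The infimum is attained when $J(a)$ is compact.

The mapping $J$ is *upper hemi-continuous along line segments* if, for each $p\in G$, the function $z\mapsto\sup_{u\in J(z)}\operatorname{Re}\langle u,p\rangle$ is upper semi-continuous on every segment in $A$. Replacing $p$ by $-p$ shows that the corresponding infimum is then lower semi-continuous on every segment.

The mapping $J$ is *$(\beta,g)$-pseudo-monotone type II* if, for every net $b_\alpha\to b$ in $A$,
$$\limsup_\alpha\phi(b,b_\alpha)\le0\quad\Longrightarrow\quad \phi(a,b)\le\limsup_\alpha\phi(a,b_\alpha)\ \text{ for all }a\in A. \tag{2.1}$$
It is *strong $(\beta,g)$-pseudo-monotone type II* if (2.1) holds for all weakly convergent nets. Convergent nets converge weakly, so the strong property implies the ordinary one and needs no separate treatment.

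Besides the strict separation of a compact convex set from a disjoint closed convex set, we use the following classical result.

**Lemma 2.1** (Knaster–Kuratowski–Mazurkiewicz [9]). *Let $B\in\mathcal F(G)$, and let $E(a)$, $a\in B$, be closed subsets of $co(B)$ such that $co(B')\subset\bigcup_{a\in B'}E(a)$ for every $B'\in\mathcal F(B)$. Then $\bigcap_{a\in B}E(a)\neq\emptyset$.*

## 3. Existence of solutions for $(\beta,g)$-pseudo-monotone type II operators

The hypotheses are numbered to match [3, Theorem 3.1].

**Theorem 3.1.** *In the setting of Section 2, let $L:A\to2^A$ and assume that*

1. *$L$ is upper semi-continuous with compact convex values;*
2. *$|g|\le M$ on $A\times A$ for some constant $M$;*
3. *$J$ has compact convex values, is upper hemi-continuous along line segments, and is $(\beta,g)$-pseudo-monotone type II (or strong $(\beta,g)$-pseudo-monotone type II);*
4. *$\beta$ is continuous;*
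5. *for each $a\in A$, $g(\cdot,a)$ is lower semi-continuous on $co(B)$ for every $B\in\mathcal F(A)$, $g(a,\cdot)$ is concave, $\beta(a,\cdot)$ is affine, $g(a,a)=0$ and $\beta(a,a)=0$;*
6. *$\Sigma=\{b\in A:\sup_{a\in L(b)}\phi(a,b)>0\}$ is open in $A$;*
7. *$\min_{a\in B}\phi(a,b)\le0$ whenever $B\in\mathcal F(A)$ and $b\in co(B)$;*
8. *$\langle\cdot,\cdot\rangle$ is continuous on $J(co(B))\times\beta(co(B)\times co(B))$ for every $B\in\mathcal F(A)$;*
9. *there are a nonempty compact set $K\subset A$ and a point $a_0\in A$ with $a_0\in L(b)$ and $\phi(a_0,b)>0$ for all $b\in A\setminus K$.*

*Then there are $\hat b\in K$ and $\hat w\in J(\hat b)$ such that $\hat b\in L(\hat b)$ and*
$$\operatorname{Re}\langle\hat w,\beta(\hat b,a)\rangle+g(\hat b,a)\le0\qquad\text{for all }a\in L(\hat b).$$

*Proof.* Interiors and closures of subsets of $A$ are taken in $A$. The set
$$Z=A\setminus\Sigma=\{b\in A:\phi(a,b)\le0\text{ for all }a\in L(b)\}$$
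is closed by (6) and contained in $K$ by (9). Hence it is compact.

**Step 1.** *Some $\hat b\in Z$ satisfies $\hat b\in L(\hat b)$.*

Suppose not, and let $z\in Z$. Separating $z$ from $L(z)$ and rescaling, we find a continuous real-linear functional $h:G\to\mathbb R$ and $r\in\mathbb R$ such that $h(z)>r+M$ and $h<r$ on $L(z)$. By (1), both inequalities persist on a neighborhood of $z$, which we may take closed because $A$ is regular.

By compactness there are therefore closed sets $C_1,\dots,C_n\subset A$ whose interiors cover $Z$, and continuous real-linear functionals $h_1,\dots,h_n$, such that
$$h_i(b-a)>M\qquad\text{for } b\in C_i,\ a\in L(b). \tag{3.1}$$
(Take $n=0$ if $Z$ is empty.) Let $C_0=A\setminus\bigcup_{i=1}^n\operatorname{int}C_i$. Then $C_0$ is closed, $C_0\subset\Sigma$, and $C_0,\dots,C_n$ cover $A$. For $a\in A$ define
$$\begin{aligned}
F_0(a)&=\{b\in C_0:\phi(a,b)\le0\},\\
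F_i(a)&=\{b\in C_i:g(b,a)+h_i(b-a)\le0\}\qquad(1\le i\le n),\\
F(a)&=F_0(a)\cup\dots\cup F_n(a).
\end{aligned}$$
For $i\ge1$, hypothesis (2) places $F_i(a)$ inside the closed set $\{b\in C_i:h_i(b-a)\le M\}$. So (3.1) gives
$$a\in L(b)\quad\Longrightarrow\quad b\notin\overline{F_1(a)}\cup\dots\cup\overline{F_n(a)}. \tag{3.2}$$
Together with (9), this shows that $F(a_0)\subset K$.

(I) *The sets $F(a)$ have the finite intersection property.* Let $B\in\mathcal F(A)$ and $b\in co(B)$. If $b\in C_0$, then $b\in F_0(a)$ for some $a\in B$ by (7). If $b\in C_i$ with $i\ge1$, the concave function $a\mapsto g(b,a)+h_i(b-a)$ vanishes at $b$, so it cannot be positive on all of $B$. Thus $co(B)\subset\bigcup_{a\in B}F(a)$ for every $B\in\mathcal F(A)$.

Next let $a\in B$. For $i\ge1$, the set $F_i(a)\cap co(B)$ is closed by (5). By (4), (5) and (8), the set
$$\{(u,b)\in J(a)\times co(B):\operatorname{Re}\langle u,\beta(b,a)\rangle+g(b,a)\le0\}$$
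is closed in the compact space $J(a)\times co(B)$. Its projection $\{b\in co(B):\phi(a,b)\le0\}$ is therefore compact, so $F_0(a)\cap co(B)$ is closed too. Lemma 2.1, with $E(a)=F(a)\cap co(B)$, yields a point $b_B\in\bigcap_{a\in B}F(a)$.

(II) *Passage to the limit.* Direct the sets $B\in\mathcal F(A)$ containing $a_0$ by inclusion. The net $(b_B)$ lies in $K$, so it has a subnet $b_\alpha\to b^*\in K$. For each $a\in A$, we have $b_\alpha\in F(a)$ eventually.

First take $a=b^*$. Eventually, either $\phi(b^*,b_\alpha)\le0$ or $g(b_\alpha,b^*)\le h_i(b^*-b_\alpha)$ for some $i\ge1$. For a fixed $u\in J(b^*)$, both alternatives give
$$\phi(b^*,b_\alpha)\le|\operatorname{Re}\langle u,\beta(b_\alpha,b^*)\rangle|+\sum_{i=1}^n|h_i(b^*-b_\alpha)|. \tag{3.3}$$
The right side tends to $0$, since $\beta(b_\alpha,b^*)\to\beta(b^*,b^*)=0$. Hence the premise of (2.1) holds.

Now take any $a\in L(b^*)$. By (3.2), eventually $b_\alpha$ lies in none of $F_1(a),\dots,F_n(a)$, and so it lies in $F_0(a)$. It follows that $b^*\in C_0\subset\Sigma$ and, by (2.1), that
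$$\phi(a,b^*)\le\limsup_\alpha\phi(a,b_\alpha)\le0.$$
As $a\in L(b^*)$ was arbitrary, $b^*\notin\Sigma$. This contradiction completes Step 1.

Fix such a point $\hat b\in Z\subset K$, and write $f(w,a)=\operatorname{Re}\langle w,\beta(\hat b,a)\rangle+g(\hat b,a)$.

**Step 2.** *For every $a\in L(\hat b)$, $\min_{w\in J(\hat b)}f(w,a)\le0$.*

We use Minty's segment argument [11]. For $0<t\le1$, the point $a_t=ta+(1-t)\hat b$ belongs to $L(\hat b)$. By (5), $\beta(\hat b,a_t)=t\beta(\hat b,a)$ and $g(\hat b,a_t)\ge t\,g(\hat b,a)$. Since $\hat b\in Z$,
$$0\ge\phi(a_t,\hat b)\ge t\min_{u\in J(a_t)}f(u,a).$$
By (3), the last minimum is a lower semi-continuous function of $t\in[0,1]$. Dividing by $t$ and letting $t\to0^+$ proves the claim.

**Step 3.** *Some $\hat w\in J(\hat b)$ satisfies $f(\hat w,a)\le0$ for all $a\in L(\hat b)$.*

This is the standard separation argument for Kneser's minimax theorem [10]. If the claim fails, compactness gives $a_1,\dots,a_m\in L(\hat b)$ such that the open sets $\{w:f(w,a_k)>0\}$ cover $J(\hat b)$. Then the compact convex set
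$$\{(f(w,a_1),\dots,f(w,a_m)):w\in J(\hat b)\}$$
misses $(-\infty,0]^m$. Strict separation gives $\lambda_k\ge0$ with $\sum_k\lambda_k=1$ and $\sum_k\lambda_kf(w,a_k)>0$ for all $w\in J(\hat b)$. Since $f(w,\cdot)$ is concave, the point $a=\sum_k\lambda_ka_k\in L(\hat b)$ satisfies $f(w,a)>0$ for all $w\in J(\hat b)$. This contradicts Step 2. $\square$

The next example shows that hypothesis (7) cannot be omitted.

**Example 3.2.** Let $G=H=\mathbb R$, paired by multiplication. Let $A=K=[-1,1]$, $\beta(b,a)=b-a$, $g=0$, $J(a)=\{-a\}$, and
$$L(b)=\begin{cases}\{1\},& b<1/2,\\ [-1,1],& b=1/2,\\ \{-1\},& b>1/2.\end{cases}$$
The function $\phi(a,b)=a(a-b)$ is continuous, so (2.1) holds. The remaining parts of (1)–(5) and (8) are immediate, and (9) is vacuous. Since $\phi(1,b)>0$ for $b\le1/2$ and $\phi(-1,b)>0$ for $b>1/2$, we have $\Sigma=A$, and (6) holds.

The only fixed point of $L$ is $\hat b=1/2$, which forces $\hat w=-1/2$. But $a=1\in L(\hat b)$ gives $\hat w(\hat b-a)=1/4>0$. Hence there is no solution.

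**Remark 3.3.** (1) Hypothesis (7) of [3, Theorem 3.1] asks, for $B\in\mathcal F(A)$ and $b\in co(B)$, for a point $\bar a$ and some $\bar u\in J(\bar a)$ with
$$\delta_0(b)\big[\operatorname{Re}\langle\bar u,\beta(b,\bar a)\rangle+g(b,\bar a)\big]+\sum_{h\in G^*}\delta_h(b)\operatorname{Re}\langle h,\beta(b,\bar a)\rangle\le0,$$
where $\delta_0,\delta_h:A\to[0,1]$ are arbitrary. It is used there to check a hypothesis of the minimax inequality of [5], and that requires $\bar a\in B$.

With $\bar a\in B$, the single choice $\delta_0\equiv1$, $\delta_h\equiv0$ gives our (7). This holds whether or not $\bar a$ may depend on the functions $\delta$. It also holds if the sum contains $b-\bar a$ in place of $\beta(b,\bar a)$, as the auxiliary function in [3] does.

All our other hypotheses are assumed in [3], so Theorem 3.1 implies the corrected theorem under each of these readings. We have not used the para-compactness or boundedness of $A$, the strong boundedness of $J(A)$, or the 0-diagonally concave relation.

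(2) With $\bar a\in A$, as printed, the choice $\bar a=b$ always works. The 0-diagonally concave relation [8] is not restated in [3]. We understand it as
$$\sum_k\lambda_k\inf_{w\in J(b)}\operatorname{Re}\langle w,\beta(b,a_k)\rangle\le0$$
for all convex combinations $b=\sum_k\lambda_ka_k$ in $A$. Example 3.2 satisfies this and every other printed hypothesis, so the uncorrected statement is false.

If the relation were read with $J(a_k)$ in place of $J(b)$, then together with the concavity of $g(b,\cdot)$ it would imply our (7). Under that reading, Theorem 3.1 gives the printed statement without any correction.

(3) Related results with an openness assumption like (6) include a theorem of Lassonde on compact sets, in the form recorded in [7, Theorem 2.2], and the finite-dimensional non-compact result [7, Theorem 3.5]. These assume open fibres or semi-continuity on the whole domain. Here $\phi(a,\cdot)$ is only known to be lower semi-continuous on polytopes, which is why we put the term $g(b,a)$ into $F_i(a)$. Being concave and bounded, this term disturbs neither (I) nor (3.2), and it supplies the estimate (3.3) needed to apply pseudo-monotonicity.
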